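# Beta-Mixing of Stable Nonlinear Systems without Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov chain generated by a finite-dimensional nonlinear system driven by i.i.d. noise. The known general criteria for such a chain to be β-mixing require the system to be controllable, or else algebraic. It is shown that neither property is needed. If the system is Lipschitz and exponentially stable, and the noise has some finite moment and a positive density on its convex support, then the steady state reached from the equilibrium is geometrically β-mixing. The same holds for systems that contract only on average. The system need not be differentiable, and all its transition probabilities may be singular. For scalar noise, the condition on the density is shown to be necessary as well. For analytic systems whose trajectories approach each other at rate $\lambda$, the sharp estimate $\beta(k)=O(\lambda^k)$ is derived. Consequently, PAC learning theory applies to the trajectories of all these systems.

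## 1 Introduction

A principal reason for extending probably approximately correct (PAC) learning theory to dependent inputs is to learn from the trajectories of dynamical systems. Karandikar and Vidyasagar [14] showed that a large part of the i.i.d. theory survives when the inputs are β-mixing. The reach of their theory therefore depends on a second question: *which systems generate β-mixing sequences?*

An answer is stated in [14], Theorem 6, for the recursion $\mathcal X_{t+1}=f(\mathcal X_t,\mathbf e_t)$. Besides the Lipschitz property and exponential stability, it requires that $f$ be $C^\infty$, that every state be reachable from the origin, and that every state near the origin can be steered exactly to it. The last two requirements are severe. They exclude, for instance, every recurrent network whose activation function is bounded or nonnegative.

Some such requirement is nevertheless customary, since the theory of Markov chains starts from irreducibility, and irreducibility is usually deduced from controllability [18]. The main exception is the work of Mokkadem [19, 20], who treats polynomial systems by algebraic geometry. Moreover, stability alone is certainly insufficient: the recursion $\mathcal X_{t+1}=\mathcal X_t/2+\mathbf e_t$ is not mixing when $\mathbf e_t$ is a coin toss [2].

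Our purpose is to show that the fault in this example lies with the gap in the distribution of the noise. Once gaps are excluded, stability does imply mixing. The following results are proved.

1. A locally Lipschitz, globally asymptotically stable system, driven by noise with a positive density on its convex support, is automatically irreducible and aperiodic on the set reachable from the equilibrium.
2. Under a drift condition, the steady state is geometrically β-mixing. This covers globally Lipschitz, exponentially stable systems, as well as iterated random maps that contract on average. No smoothness, rank or controllability condition is imposed.
3. Among nondegenerate scalar noise laws with some finite moment, those that make every Lipschitz contraction β-mixing are characterized exactly. Neither the Lipschitz property nor finite dimensionality can be dropped.
4. For analytic systems, $\beta(k)$ decays at least as fast as the system forgets its initial state. For such systems this answers the question with which [14] closes, which asks for a nonlinear counterpart of the second-eigenvalue bound for finite chains.

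The relation to earlier work, and the origin of the tools used, are discussed in Section 5.

## 2 Preliminaries

### 2.1 Formulation of the Problem

Let $S\subseteq\mathbb R^n$ be closed, and let $\Omega\subseteq\mathbb R^q$ be closed and convex, with nonempty interior. Given $f:S\times\Omega\to S$, we consider the chain

$$\mathcal X_{t+1}=f(\mathcal X_t,\mathbf e_t),\tag{2.1}$$

where $\{\mathbf e_t\}$ is i.i.d. with a law $\gamma$ carried by $\Omega$. The transition kernel is denoted by $P$. Let $\phi$ be the density of the absolutely continuous part of $\gamma$. For an input word $u=(u_1,\dots,u_t)\in\Omega^t$, put $\phi_t(u):=\prod_i\phi(u_i)$, and let $F_t(x;u)$ be the state to which $u$ drives $x$. Write $\Phi_t(u):=F_t(0;u)$. We call $f$ **analytic** if it has a real-analytic extension to a neighbourhood of $S\times\Omega$.

The basic assumptions are as follows.

**H1.** The map $f$ is locally Lipschitz.

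**H2.** Either (a) $\phi>0$ almost everywhere on $\Omega$, or (b) $f$ is analytic and $\int\phi>0$.

**H3.** We have $0\in S$ and $0\in\operatorname{supp}\gamma$. There are a constant $\theta\in(0,1)$ and a continuous function $h:S\to[0,\infty)$, having compact sublevel sets and vanishing exactly at $0$, such that $h(f(x,0))\le\theta h(x)$ for all $x$.

Assumption H3 is the Lyapunov form of global asymptotic stability of the unforced system; see [15]. It implies that $f(0,0)=0$. Note that $\gamma$ may have a singular part, and that $q$ may equal one however large $n$ is.

**Definition 1.** *The **reachable set** is $\mathcal R:=\bigcup_{t\ge1}\Phi_t(\Omega^t)$. The **height** of a state $x\in\mathcal R$ is*

$$\ell(x):=\inf\ \max_{0\le s\le1}h(\Phi_t(z(s))),$$

*where the infimum is over all $t\ge 1$ and all continuous paths $z:[0,1]\to\Omega^t$ with $z(0)=0$ and $\Phi_t(z(1))=x$.*

The path $z$ is a deformation of input words, and should not be confused with a trajectory. Clearly $h\le\ell<\infty$ on $\mathcal R$, and the chain never leaves $\mathcal R$.

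The path component of $0$ in $\{z\in\Omega^t:h(\Phi_t(z))<a\}$ is relatively open, and hence σ-compact. The set $\{\ell<a\}$ is the union over $t$ of the images of these components. Thus $\mathcal R$ is a Borel set and $\ell$ is a Borel function.

If $z$ is a path for $x$, then $(z(s),0)$ followed by $(z(1),su)$ is a path for $f(x,u)$. Therefore

$$\ell(f(x,u))\le\max\Big\{\theta\ell(x),\ \max_{0\le s\le1}h(f(x,su))\Big\}.\tag{2.2}$$

### 2.2 Beta-Mixing Coefficients of Markov Chains

For probability measures, write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$. By [7], the β-mixing coefficients of a stationary chain with invariant law $\pi$ are

$$\beta(k)=\int\|P^k(x,\cdot)-\pi\|\,\pi(dx).\tag{2.3}$$

They are nonincreasing in $k$. The chain is **geometrically β-mixing** if $\beta(k)\le C\rho^k$ for some $\rho<1$. We use Harris' theorem in the following form; see [13].

**Lemma 1.** *Let $P$ be a Markov kernel on a Borel subset of $\mathbb R^n$, and let $W\ge1$ be a finite measurable function with $PW\le\theta'W+b$, where $\theta'<1$. Suppose that for every $a$ there exist $T$ and $\eta>0$ such that $\|P^T(x,\cdot)-P^T(y,\cdot)\|\le1-\eta$ whenever $W(x),W(y)\le a$. Then $P$ has a unique invariant law $\pi$, the function $W$ is $\pi$-integrable, and $\|P^k(x,\cdot)-\pi\|\le CW(x)\rho^k$ for some $C$ and $\rho<1$.*

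## 3 Beta-Mixing Properties of Stable Systems

The idea of the proof is as follows. Let $r$ be the largest dimension that the inputs can sweep out, starting from the origin. Then a suitable block of inputs spreads each state near the origin over an $r$-dimensional sheet. Move that state through the reachable set by deforming the inputs that produced it. If the sheet were to move off itself, the old and the new inputs together would sweep out $r+1$ dimensions. Hence all these states lead to the *same* sheet, and on this sheet they can be coupled.

### 3.1 Lipschitz Maps of Low Rank

For Lipschitz maps there is no constant rank theorem, and the sheets need not be manifolds. We therefore represent a sheet by a signed measure.

**Lemma 2.** *Let $Z\subseteq\mathbb R^d$ be convex with nonempty interior, let $D\subset\mathbb R^r$ be a closed ball, let $O\subseteq\mathbb R^n$ be open, and let $\Pi:\mathbb R^n\to\mathbb R^r$ be linear. Suppose $G:Z\times D\to\mathbb R^n$ is Lipschitz, its derivative has rank at most $r$ almost everywhere, and $G(Z\times\partial D)\cap O=\emptyset$. Then the signed measure*

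$$\mu_z(A):=\int_D\mathbf 1_A(G(z,v))\,\det\partial_v(\Pi G)(z,v)\,dv,\qquad A\subseteq O,$$

*is the same for every $z\in Z$.*

**Proof:** Fix $g\in C_c^\infty(O)$, and define the $r$-form $\omega:=g\,\Pi^*(dy_1\wedge\dots\wedge dy_r)$. We must show that

$$I(z):=\int g\,d\mu_z=\int_DG(z,\cdot)^*\omega$$

is constant. When maps with a common Lipschitz constant converge uniformly, their Jacobian determinants converge weakly; see [9], Section 8.2.4. Hence $I$ is continuous on $Z$. Since the interior of $Z$ is connected and dense in $Z$, it suffices to show that $I$ is constant on each closed ball $Z'$ in that interior.

Choose a closed ball $D'$ concentric with $D$ and slightly smaller, so that the compact set $G(Z'\times(D\setminus\operatorname{int}D'))$ misses the support of $g$. Let $G^\varepsilon$ be a mollification of $G$. On $Z'\times D'$, the maps $G^\varepsilon$ converge to $G$ uniformly, and their derivatives converge boundedly almost everywhere. Thus

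$$I^\varepsilon(z):=\int_{D'}G^\varepsilon(z,\cdot)^*\omega$$

converges to $I$ in $L^1(Z')$.

For small $\varepsilon$, the form $(G^\varepsilon)^*\omega$ vanishes near $Z'\times\partial D'$. So Stokes' theorem gives

$$\frac{\partial I^\varepsilon}{\partial z_i}(z)=\int_{D'}\big((G^\varepsilon)^*d\omega\big)(\partial_{z_i},\partial_{v_1},\dots,\partial_{v_r})\,dv.$$

The integrand is a combination, with bounded coefficients, of the minors of order $r+1$ of the derivative of $G^\varepsilon$. By the rank assumption, these tend to zero boundedly almost everywhere. Hence the distributional gradient of $I$ vanishes in the interior of $Z'$, and $I$ is constant on $Z'$. ■

### 3.2 Stability Implies Irreducibility

**Lemma 3.** *Suppose H1–H3 hold. Then there exist $N$ and $\delta,\eta>0$ such that*

$$\|P^N(x,\cdot)-P^N(y,\cdot)\|\le1-\eta\quad\text{whenever }\ell(x),\ell(y)<\delta.$$

*Under H2(a), there is also a nonzero measure $\nu$ such that $\nu\ll P^N(x,\cdot)$ whenever $\ell(x)<\delta$.*

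**Proof:** *Step 1: Choice of the rank.* Each $\Phi_t$ is locally Lipschitz, and so is differentiable almost everywhere. Let $r\le n$ be the largest integer such that, for some $N$, the derivative of $\Phi_N$ has rank $r$ on a set of positive Lebesgue measure. Fix such an $N$. Then

$$\text{for every }t,\text{ the derivative of }\Phi_t\text{ has rank at most }r\text{ almost everywhere.}\tag{3.1}$$

If $r=0$, then $\mathcal R=\{0\}$ and the lemma is trivial. So suppose $r\ge1$.

For $c>0$, let $E$ be the set of interior points of $\Omega^N$ at which $\phi_N\ge c$ and $\Phi_N$ has a derivative of rank $r$. For small enough $c$, this set has positive measure. Under H2(a) this is clear. Under H2(b) it holds because a nonzero analytic minor is nonzero almost everywhere. Let $u^0\in E$ be a Lebesgue density point of $E$.

*Step 2: Choice of the sheet.* Split the coordinates of $\mathbb R^{qN}$ as $u=(v,w)$, with $v\in\mathbb R^r$, so that $\partial_v\Phi_N(u^0)$ is injective. Let $\Pi$ be a left inverse of this matrix, and put $y^0:=\Pi\Phi_N(u^0)$. Let $L\ge1$ be a Lipschitz constant for $\Pi F_N$ near $(0,u^0)$, and put $\kappa:=(2L)^{-r}$.

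Let $D$ be the closed ball of radius $\tau$ about $v^0$, and let $B$ be the closed ball of radius $\tau/(8L)$ about $w^0$. (If $qN=r$, then $B$ is a point of unit mass.) We take $\tau$ so small that $D\times B\subseteq\Omega^N$, that the constant $L$ is valid on $\{|x|\le\tau\}\times D\times B$, and that

$$|\Pi\Phi_N(v,w^0)-y^0-(v-v^0)|\le\tau/4\quad\forall v\in D,$$

$$\operatorname{vol}((D\times B)\setminus E)\le\tfrac14\kappa\operatorname{vol}(D\times B).\tag{3.2}$$

The first inequality uses differentiability at $u^0$, and the second uses the fact that $u^0$ is a density point. Next choose $\delta>0$ so that $h(x)<\delta$ implies $|x|\le\tau/(8L)$. Then

$$|\Pi F_N(x;v,w)-y^0-(v-v^0)|\le\tau/2\quad\text{if }h(x)<\delta,\ (v,w)\in D\times B.\tag{3.3}$$

In particular, for $v\in\partial D$, the point $F_N(x;v,w)$ lies outside the open set $O:=\{y:|\Pi y-y^0|<\tau/2\}$. For $h(x)<\delta$ and $w\in B$, define

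$$\mu_{x,w}(A):=\int_D\mathbf 1_A(F_N(x;v,w))\det\partial_v(\Pi F_N)(x;v,w)\,dv,\qquad A\subseteq O.$$

*Step 3: The sheet does not move.* Fix $t$, and observe that

$$F_N(\Phi_t(z);v,w)=\Phi_{t+N}(z,v,w).$$

Every point of $\{z\in\Omega^t:h(\Phi_t(z))<\delta\}$ has a bounded convex relative neighbourhood $Z_0$ within this set, and $Z_0$ has nonempty interior. By (3.1) and (3.3), Lemma 2 applies to $\Phi_{t+N}$ with $Z=Z_0\times B$. Hence $\mu_{\Phi_t(z),w}$ is independent of $w$ and locally constant in $z$. Following a path as in Definition 1, we obtain

$$\mu_{x,w}=\mu_{0,w^0}=:\mu\quad\text{whenever }\ell(x)<\delta,\ w\in B.\tag{3.4}$$

To see that $\mu\ne0$, apply Lemma 2 with target space $\mathbb R^r$ to the map

$$(s,v)\mapsto(1-s)\,\Pi\Phi_N(v,w^0)+s\,(y^0+v-v^0),\qquad 0\le s\le1,$$

and to the open ball of radius $\tau/2$ about $y^0$. The rank condition is automatic, and the boundary condition follows from (3.3). Comparing the total masses at $s=0$ and $s=1$ gives $\mu(O)=2^{-r}\operatorname{vol}(D)$.

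*Step 4: Coupling on the sheet.* The determinant in the definition of $\mu_{x,w}$ is at most $L^r$ in absolute value. Suppose $\ell(x)<\delta$. By (3.4), the image of Lebesgue measure on $D$ under $F_N(x;\cdot,w)$ dominates $L^{-r}|\mu|$, for every $w\in B$. Hence the image of Lebesgue measure on $D\times B$ under $F_N(x;\cdot)$ dominates

$$\nu:=\operatorname{vol}(B)\,L^{-r}|\mu|.$$

This measure does not depend on $x$, and its mass is at least $\kappa\operatorname{vol}(D\times B)$. Under H2(a), it follows at once that $\nu\ll P^N(x,\cdot)$.

Under either alternative in H2, let $\sigma_x$ be the image of Lebesgue measure on $(D\times B)\setminus E$. Since $\phi_N\ge c$ on $E$, we have $P^N(x,\cdot)\ge c(\nu-\sigma_x)$. If also $\ell(y)<\delta$, then both $P^N(x,\cdot)$ and $P^N(y,\cdot)$ dominate the positive part of $c(\nu-\sigma_x-\sigma_y)$. By (3.2), this has mass at least $\eta:=\frac12c\kappa\operatorname{vol}(D\times B)$. ■

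**Theorem 1.** *Suppose H1–H3 hold. Then for every $a$ there exist $T$ and $\eta'>0$ such that*

$$\|P^T(x,\cdot)-P^T(y,\cdot)\|\le1-\eta'\quad\text{whenever }\ell(x),\ell(y)\le a.$$

*Under H2(a), the chain on $\mathcal R$ is moreover $\nu$-irreducible and aperiodic.*

**Proof:** We may suppose that $a\ge\delta$. Since $\{h\le a\}$ is compact, there is an $\varepsilon>0$ such that

$$h(f(x,u))\le\theta h(x)+(1-\theta)\delta/2\quad\text{if }h(x)\le a,\ |u|\le\varepsilon.$$

By (2.2) and the inequality $h\le\ell$, it follows that

$$\ell(f(x,u))\le\theta\ell(x)+(1-\theta)\delta/2\quad\text{if }\ell(x)\le a,\ |u|\le\varepsilon.$$

So, if $\theta^ta<\delta/2$, any $t$ inputs of size at most $\varepsilon$ carry $\{\ell\le a\}$ into $\{\ell<\delta\}$. The probability $p_t$ of such a run is positive, because $0\in\operatorname{supp}\gamma$. Drive $x$ and $y$ by the same noise for $t$ steps, and then apply Lemma 3. This proves the first assertion, with $T=t+N$ and $\eta'=p_t\eta$.

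Under H2(a), the same argument shows that, for each $x\in\mathcal R$, we have $\nu\ll P^k(x,\cdot)$ for all large $k$. This gives irreducibility and aperiodicity. ■

### 3.3 Geometric Mixing and Applications to Specific Systems

We first prove a general theorem, and then verify its hypotheses for two classes of systems.

**Theorem 2.** *Suppose H1–H3 hold. Suppose also that, for some measurable $V:S\to[1,\infty)$ and constants $\theta<1$ and $b>0$,*

$$E\,V(f(x,\mathbf e_0))\le\theta V(x)+b,\qquad E\max_{0\le s\le1}h(f(x,s\mathbf e_0))\le bV(x),\qquad\forall x.\tag{3.5}$$

*Then exactly one invariant law $\pi$ is carried by $\mathcal R$. For every $x\in\mathcal R$, the law $P^k(x,\cdot)$ converges to $\pi$ in total variation at a geometric rate. The stationary chain with law $\pi$ is geometrically β-mixing.*

We refer to this stationary chain as the **steady state**.

**Proof:** By enlarging one of them, we may take the constants $\theta$ in H3 and (3.5) to be equal. From (2.2) and (3.5), we have $P\ell\le\theta\ell+bV$ on $\mathcal R$. Hence

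$$W:=V+\frac{1-\theta}{2b}\,\ell\quad\text{satisfies}\quad PW\le\frac{1+\theta}2\,W+b.$$

The height is bounded on each sublevel set of $W$. So Theorem 1 allows us to apply Lemma 1 on $\mathcal R$. The last assertion follows from (2.3). ■

**Theorem 3.** *Suppose $f$ is globally Lipschitz, H2 holds, $0\in\operatorname{supp}\gamma$, and $E|\mathbf e_0|^p<\infty$ for some $p>0$. Suppose the unforced system is globally exponentially stable, that is, for some $M\ge1$ and $\lambda<1$,*

$$|F_t(x;0)|\le M\lambda^t|x|\quad\forall t,\ \forall x.\tag{3.6}$$

*Then all conclusions of Theorem 2 hold.*

**Proof:** We may suppose that $p\le1$. Choose $T$ with $M\lambda^T\le1/2$, and let $U(x):=\sum_{t=0}^{T-1}|F_t(x;0)|$. This function is globally Lipschitz, and $|x|\le U(x)\le M|x|/(1-\lambda)$. Moreover,

$$U(f(x,0))\le U(x)-|x|/2\le\theta_0U(x),\qquad\theta_0:=1-\frac{1-\lambda}{2M}.$$

Thus $h:=U^p$ satisfies $h(f(x,u))\le\theta_0^ph(x)+C|u|^p$. This gives H3, and it gives (3.5) with $V=1+h$. ■

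In the next theorem no equilibrium is specified. Let $L_j(u)$ denote the Lipschitz constant of $F_j(\cdot\,;u)$.

**Theorem 4.** *Suppose H1 and H2 hold, and $E|\mathbf e_0|^p<\infty$ for some $p>0$. Suppose $L_1(u)$ and $|f(x_0,u)|$, for some $x_0\in S$, are bounded by a polynomial in $|u|$. If*

$$E\log L_j(\mathbf e_1,\dots,\mathbf e_j)<0\quad\text{for some }j,\tag{3.7}$$

*then the chain has a unique invariant law on $S$, and the stationary chain is geometrically β-mixing.*

**Proof:** Regard $F_j$ as one step of a system with noise set $\Omega^j$. This system satisfies H1 and H2, and obeys polynomial bounds of the same kind. By (3.7), some word $u^*$ in the support of its noise has $L_j(u^*)<1$. Translate coordinates so that $u^*$ and the fixed point of $F_j(\cdot\,;u^*)$ are both zero.

For small $p'>0$, condition (3.7) and the moment assumption give $EL_j^{p'}<1$. Also,

$$|F_j(x;u)|\le L_j(u)|x|+|F_j(0;u)|\le C(1+|u|)^C(1+|x|).$$

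Hence, if $p'\le1$ is small enough, H3 and (3.5) hold with $h=|x|^{p'}$ and $V=1+h$. Theorem 2 provides an invariant law $\pi$ for $P^j$, under which the $j$-step chain is geometrically β-mixing.

Two copies of the $j$-step chain driven by the same noise approach each other in probability, since $EL_j^{p'}<1$. So $P^j$ has no other invariant law on $S$. As $\pi P$ is invariant for $P^j$, we get $\pi P=\pi$. The monotonicity of $\beta(k)$ completes the proof. ■

**Remarks:**

1. Theorem 4 covers every recurrent network $\mathcal X_{t+1}=\sigma(A\mathcal X_t+B\mathbf e_t+c)$ with $\|A\|<1$, a 1-Lipschitz activation $\sigma$, and Gaussian noise. The matrix $B$ is arbitrary, and $\sigma$ may be the rectifier or a saturation.
2. Under the stated assumptions on the noise, it covers every recursion $\mathcal X_{t+1}=A(\mathbf e_t)\mathcal X_t+B(\mathbf e_t)$ with a negative top Lyapunov exponent, provided $A$ and $B$ are locally Lipschitz and of polynomial growth.
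3. The β-mixing coefficient of $\{(\mathcal X_t,\mathbf e_t)\}$ at lag $k$ is at most $\beta(k-1)$. Hence every measurable output of the system is also geometrically β-mixing.

### 3.4 Necessity of the Assumptions

For scalar noise, H2(a) is exactly the right condition.

**Theorem 5.** *Let $\gamma$ be a nondegenerate law on $\mathbb R$ with a finite moment of some positive order, and let $\Omega$ be the smallest closed interval that carries it. The following statements are equivalent.*

*(i) $\phi>0$ almost everywhere on $\Omega$.*

*(ii) For every $n$, and every globally Lipschitz $f:\mathbb R^n\times\Omega\to\mathbb R^n$ with $\sup_uL_1(u)<1$, the stationary chain is geometrically β-mixing.*

*(iii) For every bounded Lipschitz function $g$, the stationary solution of $\mathcal X_{t+1}=\mathcal X_t/2+g(\mathbf e_t)$ has $\beta(k)<1$ for some $k$.*

**Proof:** Theorem 4 shows that (i) implies (ii), and (ii) clearly implies (iii).

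Suppose (i) fails. Then the interior of $\Omega$ contains a compact set $K$ with $\operatorname{vol}(K)>0$ and $\gamma(K)=0$. Let $g(u):=\operatorname{vol}(K\cap(-\infty,u])$. This function is bounded and Lipschitz, and is constant on each interval of the complement of $K$. So $g(\mathbf e_0)$ has a discrete law. That law has at least two atoms, because $\gamma$ has mass on both sides of $K$.

The invariant law $\pi$ has no atoms. Otherwise, let $A$ be the finite set of its atoms of largest mass. The identity $\pi\{y\}=E\,\pi\{2(y-g(\mathbf e_0))\}$ shows that $2(y-c)\in A$ for every $y\in A$ and every atom $c$ of the law of $g(\mathbf e_0)$. Hence $\operatorname{diam}A>2\operatorname{diam}A$, which is absurd.

On the other hand, each $P^k(x,\cdot)$ is discrete. So (2.3) gives $\beta(k)=1$ for all $k$, and (iii) fails. ■

**Remarks:** In each of the following examples, the noise is standard Gaussian.

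1. *Lipschitz continuity cannot be relaxed to Hölder continuity.* Take a Cantor set whose $j$-th stage has $2^j$ intervals of length $2^{-j}/(j+1)$, and let $g$ be its Cantor function. Then $g$ has modulus of continuity $O(s\log(1/s))$, so it is Hölder of every order below one. The Cantor set is null, so $g(\mathbf e_0)$ is discrete. The preceding proof gives $\beta(k)\equiv1$.
2. *The dimension must be finite.* The linear contraction $f(x,u)=(u,x_1/2,x_2/2,\dots)$ on square-summable sequences stores its entire past in its state. Hence $\beta(k)\equiv1$.
3. *In Theorem 3, invariant laws other than that of the steady state need not be mixing.* Let $f(x,u)=-b(u)\operatorname{sat}(x)$, where sat is truncation to $[-1,1]$. Take $b\ge1/2$ bounded and Lipschitz, with $b(0)=1/2$ and $E\log b(\mathbf e_0)>0$. Then $Y_t=-\log|\operatorname{sat}\mathcal X_t|$ obeys the stable Lindley recursion $Y_{t+1}=(Y_t-\log b(\mathbf e_t))_+$. Its stationary solution, together with a fair initial sign, gives a stationary chain $\{\mathcal X_t\}$ whose sign alternates.

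## 4 Rates of Mixing and of Learning

The results so far do not identify the number $\rho$. For analytic systems, it can be read off from the deterministic dynamics.

**Theorem 6.** *Suppose $f$ is analytic and globally Lipschitz, and that for some $M\ge1$ and $\lambda\in(0,1)$,*

$$|F_t(x;u)-F_t(y;u)|\le M\lambda^t|x-y|\quad\forall t,\ \forall x,y\in S,\ \forall u\in\Omega^t.\tag{4.1}$$

*Suppose the noise has finite variance, and has a density that is locally Lipschitz outside a closed null set. Then the unique stationary chain satisfies*

$$\beta(k)=O(\lambda^k).$$

**Remarks:**

1. The estimate is sharp. For the Gaussian autoregression with coefficient $\lambda$, the events $\{\mathcal X_0>0\}$ and $\{\mathcal X_k>0\}$ give $\beta(k)\ge\arcsin(\lambda^k)/(2\pi)$.
2. Analyticity cannot be replaced by $C^\infty$ smoothness. Let $f(x,u)=x/2+g(u)$, with Gaussian noise and a nonzero smooth bump $g$ that vanishes with probability $1-\varepsilon$. Then $P^k(x,\cdot)$ has an atom of mass at least $(1-\varepsilon)^k$, while the invariant law has none. So $\beta(k)\ge(1-\varepsilon)^k$.
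3. The rate in (4.1) cannot be replaced by the unforced rate in (3.6). Take Gaussian noise and
$$f(x,u)=\frac{u^2}{u^2+\varepsilon^2}\tanh(4x)+\varepsilon u.$$
Here (3.6) holds for every $\lambda>0$. Each half-line $\pm x\ge1/2$ has positive invariant measure, and is mapped into itself when $3\varepsilon\le|u|\le0.3/\varepsilon$. The probability $\rho_\varepsilon$ of such an input tends to one as $\varepsilon\to0$. Since $f$ is nondecreasing in $x$, driving two states by the same noise shows that $P^k(x,(0,\infty))-P^k(y,(0,\infty))\ge\rho_\varepsilon^k$ for $x\ge1/2$ and $y\le-1/2$. Hence $\beta(k)\ge c\rho_\varepsilon^k$ with $c>0$.

**Proof:** Translate a point of $\operatorname{supp}\gamma$ to zero. By (4.1), $f(\cdot,0)$ has a unique fixed point, which we also translate to zero. Theorems 3 and 4 show that the invariant law $\pi$ is unique, and that $P^t(0,\cdot)\to\pi$ in total variation. Let $r$ be as in (3.1). The case $r=0$ is trivial.

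Call a curve *admissible* if it is the image, under some $\Phi_t$, of a line segment in $\Omega^t$. The image of an admissible curve under $F_j(\cdot\,;u)$ is admissible, and its length is multiplied by at most $M\lambda^j$.

Let $K$ be a Lipschitz constant for $f$. By changing one input at a time, we see that the admissible curve $s\mapsto\Phi_t(su)$, $0\le s\le1$, has length at most

$$\Lambda_t(u):=MK\sum_{i=1}^t\lambda^{t-i}|u_i|.$$

Consequently $|F_t(x;u)|\le M\lambda^t|x|+\Lambda_t(u)$. Note that $\sup_tE\Lambda_t^2<\infty$.

*Step 1: Splitting the kernel.* Choose $N_0$ and $u^0$ such that $\Phi_{N_0}$ has rank $r$ at $u^0$. Choose $\delta>0$ such that $\partial_uF_{N_0}(x;u^0)$ has rank at least $r$ for $|x|\le\delta$. For $N>N_0$, put $a:=\delta\lambda^{N_0-N}/M$.

If $x\in S$ and $|x|\le a$, then $\partial_uF_N(x;u)$ has rank at least $r$ at $u=(0,\dots,0,u^0)$. By analyticity, the same is true at almost every $u\in\Omega^N$.

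Let $V(x):=1+|x|^2$. For $|x|>a$ we have

$$P^NV(x)\le C(1+\lambda^{2N}|x|^2)\le C(a^{-2}+\lambda^{2N})V(x)\le C'\lambda^{2N}V(x),$$

where $C'$ does not depend on $N$. Fix $N$ so that $C'\lambda^N\le1/2$.

Let $\mathcal G$ be the open set of pairs $(x,u)$, in the domain of the analytic extension of $F_N$, such that $u$ is interior to $\Omega^N$, $\phi_N$ is Lipschitz near $u$, and $\partial_uF_N(x;u)$ has rank at least $r$. For $\chi\in C_c^\infty(\mathcal G)$ with $0\le\chi\le1$, define the nonnegative kernels

$$Qg(x):=\int g(F_N(x;u))\,\chi(x,u)\,\phi_N(u)\,du,\qquad H:=P^N-Q.$$

As $\chi$ increases to $\mathbf 1_{\mathcal G}$, the continuous functions $HV$ decrease to zero on the compact set $\{x\in S:|x|\le a\}$. By Dini's theorem, they do so uniformly. Together with the bound for $|x|>a$, this allows us to fix $\chi$ so that

$$HV\le\tfrac12\lambda^NV\quad\text{on }S.\tag{4.2}$$

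*Step 2: $Q$ smooths along admissible curves.* Let $J$ be the compact image of $\operatorname{supp}\chi\cap(S\times\Omega^N)$ under $F_N$. We claim that, for every admissible curve $x(\cdot)$ and every bounded Borel function $g$,

$$|Qg(x(1))-Qg(x(0))|\le C\,\sup_J|g|\cdot\operatorname{length}(x).\tag{4.3}$$

It is enough to treat smooth $g$, since the left side is the absolute value of the integral of $g$ against a signed measure on $J$. By a partition of unity, we may also suppose that one fixed $r\times r$ submatrix $\Pi\partial_vF_N$ is invertible throughout $\operatorname{supp}\chi$.

Let the curve come from $\Phi_t$. By continuity, (3.1) now holds at every point. The vector $\partial_xF_N\,x'(s)$ and the $r$ independent columns of $\partial_vF_N$ all lie in the range of the derivative of $\Phi_{t+N}$. Hence

$$\partial_xF_N\,x'(s)=\partial_vF_N\,\xi,\qquad\xi:=(\Pi\partial_vF_N)^{-1}\Pi\partial_xF_N\,x'(s).$$

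Thus the derivative of $g\circ F_N$ with respect to $s$ equals $\xi\cdot\nabla_v(g\circ F_N)$. Integration by parts in $v$ gives

$$\frac d{ds}Qg(x(s))=\int g(F_N)\,\big[\phi_N\,\partial_x\chi\;x'(s)-\operatorname{div}_v(\chi\phi_N\xi)\big]\,du.$$

The bracket is supported in a fixed compact set and is bounded by $C|x'(s)|$. This proves (4.3).

*Step 3: Conclusion.* Expanding according to the last occurrence of $Q$ gives

$$P^{jN}=H^j+\sum_{i=0}^{j-1}P^{(j-1-i)N}\,Q\,H^i.$$

Let $|g|\le1$. By (4.2), $|H^ig|\le2^{-i}\lambda^{iN}V$. Let $x=\Phi_t(u)$. In the $i$-th term, apply (4.3) to the image of the curve $\Phi_t(su)$ under $(j-1-i)N$ steps of the noise. Since $V$ is bounded on $J$, we obtain

$$|P^{jN}g(x)-P^{jN}g(0)|\le\lambda^{jN}(V(x)+1)+C\Lambda_t(u)\,\lambda^{(j-1)N}\sum_{i\ge0}2^{-i}\le C''\lambda^{jN}(1+\Lambda_t(u)^2).$$

Take the supremum over $g$, average over $u$, and let $t\to\infty$. Since $P^t(0,\cdot)\to\pi$ in total variation, this yields

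$$\int\|P^{jN}(x,\cdot)-P^{jN}(0,\cdot)\|\,\pi(dx)=O(\lambda^{jN}).$$

By (2.3) and the triangle inequality, $\beta(jN)$ is at most twice the left side. The theorem follows by monotonicity. ■

Finally we return to learning. As usual, the concept class is assumed to satisfy the measurability conditions of [3].

**Theorem 7.** *Suppose the learning inputs are $\psi(\mathcal X_t,\mathbf e_t)$, where $\psi$ is measurable and $\{\mathcal X_t\}$ is the stationary chain of Theorem 2, 3, 4 or 6. Then there exist $C$ and $\rho<1$, depending only on the chain, with the following property. For every concept class of VC-dimension at most $d$, where $d\ge1$, every target and every consistent algorithm, the probability that the generalization error after $m$ inputs exceeds $\epsilon$ is at most*

$$2\left(\frac{2el}d\right)^d2^{-\epsilon l/2}+Cl\rho^k\tag{4.4}$$

*whenever $l:=\lfloor m/k\rfloor\ge d$. In the case of Theorem 6, one may take $\rho=\lambda$.*

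**Proof:** A consistent hypothesis agrees with the target on the inputs at times $k,2k,\dots,lk$. The joint law of these inputs is within $l\beta(k-1)$ of the product law; see [23] or [14], Lemma 1. Under the product law, the first term of (4.4) bounds the probability that some consistent hypothesis has error above $\epsilon$, by [3]. ■

Thus, if a sample size $l$ makes the first term at most $\delta/2$, then $l\,\lceil\ln(2Cl/\delta)/\ln(1/\rho)\rceil$ steps of a single trajectory give confidence $1-\delta$.

## 5 Comparison with Previously Known Results

Theorem 3 removes from [14], Theorem 6, the assumptions of smoothness, global accessibility and local controllability, and weakens finite variance to an arbitrary moment. For analytic $f$, nothing is added in return. For general $f$, we require the density to be positive on its whole convex support, whereas [14] requires positivity only near the origin. Theorem 5 shows that, for scalar noise, this price cannot be reduced.

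The control-theoretic route to irreducibility is developed in [18], Chapter 7. It has been extended to $C^1$ systems by Chotard and Auger [6], and to locally Lipschitz systems by Gissler, Durmus and Auger [11]. These criteria ask that the derivative with respect to some input word have full rank. In our notation, they concern the case where $r$ equals the dimension of the state space. Here $r$ is arbitrary and need not be known.

The closest earlier results are those of Mokkadem [19, 20], together with their extension to semi-polynomial chains by Boussama, Fuchs and Stelzer [5]. These authors also dispense with controllability, by working on the algebraic variety generated by the orbit of an attracting point. We owe to them the idea of restricting the chain to that orbit. They do not need the second inequality in (3.5), so their theorems are not formally contained in ours. For a Lipschitz system, however, no such variety is available. Lemma 2 and the height function take its place.

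For maps that contract on average, the existence and uniqueness of the invariant law are classical [4, 8], but the convergence obtained there is in weak metrics. Alsmeyer [1] gives criteria for Harris recurrence in which a nonsingularity property of the kernel is a hypothesis. In Theorem 4 this property is a conclusion. Similarly, rates in total variation are derived from contraction in [12, 17], under compactness or density assumptions on the kernel. Theorem 6 makes no such assumptions.

The individual tools are classical. The choice of an input word of maximal rank goes back to Krener [16]. Lemma 2 is a version of the homotopy formula for currents ([10], Section 4.1), and Lipschitz homotopies of restricted rank are studied in geometry, for instance in [22]. The integration by parts in (4.3) is a finite-dimensional form of the basic device of Malliavin calculus. As far as we know, their use to obtain irreducibility without a rank condition or an algebraic structure is new.

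## 6 Conclusions and Future Directions

We have shown that, for finite-dimensional Lipschitz systems driven by noise without gaps, geometric β-mixing is a consequence of stability. Controllability plays no role, because the noise always smooths the chain on the set that it is able to reach. For analytic systems, the mixing is at least as fast as the forgetting of initial states. The learning theory of [14] can therefore be applied on the strength of a stability analysis and a condition on the noise.

Three questions remain. First, Theorem 5 characterizes the admissible noise laws only in dimension one. In higher dimensions convexity of the support is not necessary, since a Lipschitz transformation of the noise can be absorbed into $f$, and the exact condition is not known to us. Second, the constant in Theorem 6 is obtained by compactness, and it would be useful to bound it for networks of a given size. Third, our results fail in infinite dimensions, where mixing has been established under additional hypotheses; see for example [21]. It would be of interest to find a property of the dynamics that can replace the finiteness of the rank $r$.
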